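\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Conditions}[section]
\newtheorem{asmp}{Assumptions}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Series of product-forms for random walks with long jumps:\\ when are the forbidden steps forbidden?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For nearest neighbour random walks in the quarter plane, infinite series of product-forms are tied to the absence of steps to the North, North-East and East. We examine this principle for ergodic walks with bounded jumps of any length and arbitrary homogeneous behaviour in strips along the axes. If the interior steps do not lie in a half-plane, we show that an absolutely convergent product-form series for the equilibrium distribution with ratios in $(0,1)$ has finitely many terms. Our main theorem concerns complex ratios. It assumes that the step set contains the eight nearest neighbour steps, and that it either fills a convex polygon or has an extreme point in the closed first quadrant. Then, for all interior rates outside an algebraic hypersurface and for every boundary behaviour, the spectrum of the rate matrix $\bm R$ under the equilibrium vector is finite whenever it is discrete. In particular, there is no infinite series with ratios tending to zero. The proof turns such a series into infinitely many rational points on a curve of genus at least two, and applies Faltings' theorem. The exceptional rates cannot be dispensed with: we give a walk with steps in all directions, of length at most two, whose equilibrium distribution is an explicit infinite series of product-forms.\\

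\noindent{\bf Keywords}: Random walks; Long jumps; Equilibrium distribution; Compensation approach; Matrix geometric approach; Spectrum; Rational points.
\end{abstract}

\section{Introduction}
The aim of this paper is to find out whether a random walk in the quarter plane that moves in all directions can have an equilibrium distribution
\begin{equation}\label{series}
\pi_{n,m}=\sum_k c_k\alpha_k^n\beta_k^m
\end{equation}
with infinitely many terms. Such series are the output of the compensation approach. Kapodistria and Palmowski \cite{KP} interpret them as spectral expansions for the infinite rate matrix $\bm R$ of the matrix geometric approach. They work under three \emph{conditions for meromorphicity}, which they describe as necessary: homogeneity, nearest neighbour steps, and no interior steps to the North, North-East or East. They also point to wider classes of walks with meromorphic generating functions. We drop the restriction on the length of the jumps and ask what remains of the forbidden steps. For ergodic walks with bounded jumps we obtain three results.
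\begin{itemize}
\item[i)] If the interior steps do not lie in a half-plane, an absolutely convergent series \eqref{series} with all ratios $\alpha_k,\beta_k$ in $(0,1)$ is finite. This holds for all rates (Theorem~\ref{positive}).
\item[ii)] Suppose that the step set contains the eight nearest neighbour steps, and that it fills a convex polygon or has an extreme point in the closed first quadrant. For interior rates outside an algebraic hypersurface, \emph{no} boundary behaviour gives $\bm R$ an infinite discrete spectrum under the equilibrium vector. Hence none gives an infinite series with complex ratios tending to zero. If there is an extreme point in that quadrant, a discrete spectrum even forces a rational generating function (Theorem~\ref{main}).
\item[iii)] For special interior rates, the conclusions of ii) fail already with jumps of length two (Theorem~\ref{example}). The absence of steps to the North, North-East and East is therefore not necessary in general.
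\end{itemize}

\subsection{Literature overview}
The compensation approach for nearest neighbour walks is due to Adan, Wessels and Zijm \cite{AWZ}. For the same class, Cohen \cite{Cohen} showed that the generating functions are meromorphic, and the link with the spectrum of $\bm R$ was made in \cite{KP}. The method has been extended to particular queues with an additional finite phase, where the terms form a tree \cite{AKL,Selen}. It has also been used for counting problems \cite{ALR}, and for harmonic functions of walks with steps in a half-plane \cite{HRT}. The question of whether its conditions can be relaxed is raised in \cite[Section~4]{ALR}.

The work closest to ours is that of Chen, Boucherie and Goseling \cite{CBG}. They prove that an infinite series \eqref{series} excludes the three forbidden steps. Their walks have nearest neighbour steps, and their ratios lie in $(0,1)$ and obey a separation condition. Finite sums are studied in \cite{CBG2,AD}.

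For long jumps, the curve behind the boundary value problem method \cite{FIM} has higher genus. Fayolle and Raschel \cite{FR} discuss the resulting difficulties. Bostan, Bousquet-M\'elou and Melczer \cite{BBM} replace the group of the walk by an orbit, obtained by changing one coordinate of a point at a time. We use a graph version of this orbit. We know of no earlier converse to the compensation approach for long jumps.

\subsection{Background: nearest neighbour steps}
For nearest neighbour steps, each $\alpha$ can be paired with at most two values of $\beta$ so that $\alpha^n\beta^m$ solves the interior equations, and conversely. The terms of \eqref{series} thus form chains, which can be followed along a real curve as in \cite{CBG}. For positive ratios this picture survives with long jumps, and our proof of i) follows it.

For complex ratios the picture breaks down. A small $\alpha$ may have many small partners $\beta$ even if the walk moves in all directions, and the boundary rates supply arbitrarily many parameters with which to arrange cancellations. The obstruction that we find is arithmetic. In the compensation approach, each ratio is obtained from one predecessor by solving a polynomial equation. In the setting of ii), the ratios in one of the two coordinates need \emph{two} predecessors. This determines them uniquely, and hence rationally, from earlier ratios. The series then gives infinitely many points of the kernel curve over one finitely generated field, which Faltings' theorem forbids.

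Section~\ref{model} describes the model, and Section~\ref{equations} its equilibrium equations. Positive ratios are treated in Section~\ref{pos} and the spectrum of $\bm R$ in Section~\ref{spec}. Section~\ref{ex} contains the counterexample, and Section~\ref{concl} lists what remains open.

\section{Model description}\label{model}
Consider a continuous time Markov chain on $\Z_+^2$ with generator entries $q(z,z')$. The following assumptions are in force throughout.

\begin{asmp}\label{A}
\begin{itemize}
\item[i)] There is an integer $B\ge1$ such that the rate from $(n,m)$ to $(n+i,m+j)$ vanishes unless $|i|,|j|\le B$, and depends on $(n,m)$ only through $\min(n,B)$ and $\min(m,B)$. For $n,m\ge B$ we denote it by $q_{i,j}$ and call it an interior rate.
\item[ii)] The chain is irreducible and positive recurrent, with equilibrium distribution $\pi$.
\item[iii)] The step set $S=\{(i,j)\ne(0,0):q_{i,j}>0\}$ does not lie in a half-plane. That is, its convex hull $\Delta$ contains the origin in its interior.
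\end{itemize}
\end{asmp}

By the \emph{boundary behaviour} we mean $B$ together with all rates other than the interior ones. We may always increase $B$. Let $[-W,E]\times[-D,U]$ be the smallest rectangle containing $\Delta$. The kernel and its curve are
\[
K(x,y)=\sum_{(i,j)\in S}q_{i,j}(x^iy^j-1),\qquad \cC=\{(x,y)\in(\C^*)^2:K(x,y)=0\}.
\]
The product-form $\alpha^n\beta^m$ solves the interior equations exactly when $(1/\alpha,1/\beta)\in\cC$.

For $x,y>0$, the kernel is a strictly convex function of $(\log x,\log y)$ that tends to infinity. Its gradient at $(1,1)$ is the drift $(M_x,M_y)$. If the drift is zero, $(1,1)$ is the only positive point of $\cC$. Otherwise the positive points form a smooth closed curve, the \emph{oval}, on which the gradient does not vanish.

We shall count roots by the argument principle:
\begin{equation}\label{count}
\text{if }\operatorname{Re}K(x,y)<0\text{ for all }|y|=r,\text{ then }y^DK(x,y)\text{ has exactly $D$ zeros in }|y|<r.
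\end{equation}
This applies if $K(|x|,r)<0$. It also applies with $r=1$ if $|x|=1$ and $x$ is not a root of unity. Indeed, by iii) some sum of steps equals $(i,0)$ with $i>0$, so the monomials of the steps cannot all equal one. The same holds with the coordinates exchanged and $W$ in place of $D$.

\begin{defn}\label{defseries}
We call $\pi$ a series of product-forms if \eqref{series} holds, with absolute convergence, whenever both $n$ and $m$ are sufficiently large. Here $c_k\neq0$, and the pairs $(\alpha_k,\beta_k)\in(\C^*)^2$ are distinct.
\end{defn}

\subsection{QBD structure}
Let level $l$ consist of the states with $lB\le n<(l+1)B$. The walk is then a Quasi-Birth-Death (QBD) process with countably many phases, and its equilibrium vectors satisfy $\bm\pi_l=\bm\pi_1\bm R^{l-1}$ for $l\geq1$. As in \cite{KP}, we study the spectrum of $\bm R$ under $\bm\pi_1$, that is, the singularities of the entries of
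\[
\bm\pi_1(\alpha\bm I-\bm R)^{-1}=\sum_{l\ge1}\alpha^{-l}\bm\pi_l,\qquad|\alpha|>1.
\]
Put
\[
F_m(x)=\sum_{n\ge B}\pi_{n,m}x^n,\qquad G_n(y)=\sum_{m\ge B}\pi_{n,m}y^m.
\]
The entries above are obtained by splitting the $F_m$ according to $n$ modulo $B$ and setting $\alpha=x^{-B}$. This leads to the following definition, which does not depend on $B$.

\begin{defn}
The spectrum of $\bm R$ under $\bm\pi_1$ is discrete if every $F_m$ extends meromorphically to $\C$. It is finite if, in addition, the $F_m$ have only finitely many poles altogether.
\end{defn}

\section{Equilibrium equations}\label{equations}
Away from the vertical axis, the walk is described by the banded matrix $\bm Q(x)$ with entries
\[
Q_{m,j}(x)=\sum_i q\big((B,m),(B+i,j)\big)x^i,\qquad m,j\ge0.
\]
The sum $\sum_jQ_{m,j}(x)y^j$ equals $y^mK(x,y)$ for $m\ge B$. For $m<B$ we denote it by $H_m(x,y)$. Define $V_n(x,y)$, $n<B$, in the same way for the vertical boundary. For $0<|x|,|y|<1$, the equilibrium equations read
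\begin{equation}\label{funct}
K(x,y)\sum_{n,m\ge B}\pi_{n,m}x^ny^m+\sum_{m<B}H_m(x,y)F_m(x)+\sum_{n<B}V_n(x,y)G_n(y)+C(x,y)=0,
\end{equation}
where $C$ is a polynomial. On the part of $\cC$ with $|x|,|y|<1$ we therefore have
\begin{equation}\label{curve}
\sum_{m<B}H_m(x,y)F_m(x)+\sum_{n<B}V_n(x,y)G_n(y)+C(x,y)=0.
\end{equation}
Taking the coefficient of $y^j$ in \eqref{funct} shows that
\begin{equation}\label{rows}
\sum_{m}F_m(x)Q_{m,j}(x)\ \text{ is a polynomial, for every }j\ge0.
\end{equation}
For $j<B-D$, relation \eqref{rows} involves only $F_0,\dots,F_{B-1}$. For $j\ge B-D$, it expresses $F_{j+D}$ through the preceding functions after division by $\sum_iq_{i,-D}x^i$.

The next proposition is the only information that we need about the boundary rates.

\begin{prop}\label{null}
If $|x|=1$ and $x$ is not a root of unity, then $\bm u\bm Q(x)=0$ has no non-zero absolutely summable solution $\bm u=(u_0,u_1,\dots)$.
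\end{prop}

\begin{proof}
Let $\bm u$ be such a solution, and put $\bm P(x)=\bm I+\bm Q(x)/\lambda$ with $\lambda$ larger than all total rates. Then $\bm P(1)$ is stochastic, and $\bm u=\bm u\bm P(x)$ gives $|\bm u|\le|\bm u|\bm P(1)$. Both sides have the same sum, so equality holds in every triangle inequality used. Thus $|\bm u|$ is a finite invariant measure of $\bm P(1)$, and its support contains a closed communicating class. Moreover, for every transition $m\to j$ in this class with horizontal displacement $i$, the numbers $u_mx^i$ and $u_j$ have the same argument. Since $x$ is not a root of unity, every closed path in the class has total displacement zero.

If the class is infinite, it contains large values of $m$. From these we can follow steps that sum to $(i,0)$ with $i>0$, a contradiction. If it is finite, the displacement is bounded along all its paths. The walk started at $(n,m)$, with $m$ in the class and $n$ large, then stays in a finite set. This contradicts irreducibility.
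\end{proof}

In particular, the matrix $\bm A(x)=(Q_{m,j}(x))_{m<B,\,j<2B}$, which contains all non-zero entries of the first $B$ rows, has rank $B$ over $\C(x)$.

\section{Invariant measure properties: positive ratios}\label{pos}
In this section the ratios are allowed to accumulate anywhere.

\begin{thm}\label{positive}
Under Assumptions~\ref{A}, if $\pi$ is a series of product-forms with all $\alpha_k,\beta_k\in(0,1)$, then the series has finitely many terms.
\end{thm}

\begin{proof}
Increase $B$ so that \eqref{series} holds for $n,m\ge B$, and identify a term with the point $(x_k,y_k)=(1/\alpha_k,1/\beta_k)$. The interior equations give $\sum_kc_kK(x_k,y_k)\alpha_k^n\beta_k^m=0$ for $n,m\ge2B$. A finite complex measure on $[0,1]^2$ is determined by its moments, so $K(x_k,y_k)=0$ for all $k$. Hence the drift is non-zero and all terms lie on the oval. Being a connected analytic curve, the oval lies in one irreducible component $\cC_0$ of $\cC$.

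We first show that all but finitely many terms share their first coordinate with another term. Choose a $2B\times B$ polynomial matrix $\bm N(x)$ of rank $B$ with $\bm A\bm N=0$, and put
\[
\bm w(x,y)=\Big(\sum_{m\ge B}y^{-m}Q_{m,j}(x)\Big)_{j<2B}.
\]
With $(Tf)(n)=f(n-1)$, the equilibrium equations for large $n$ are $\sum_mQ_{m,j}(T)\pi_{\cdot,m}=0$. Combining those with $j<2B$ by means of $\bm N(T)$ eliminates the rows $m<B$, and leaves
\[
\sum_kc_k\alpha_k^n\,\bm w(x_k,y_k)\bm N(x_k)=0\qquad\text{for all large }n.
\]
By uniqueness of moments again, a term that shares its first coordinate with no other term is a zero of $\bm w\bm N$.

It suffices to check that $\bm w\bm N$ does not vanish identically on $\cC_0$. For all small $\theta>0$, this component has a point with $x=e^{\mathrm i\theta}$ and $|y|>1$:
\begin{itemize}
\item If $M_y<0$, perturb the point of the oval with $x=1$ and $y>1$.
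\item If $M_y>0$, the branch through $(1,1)$ has $\log|y|=\sigma\theta^2/(2M_y)+O(\theta^3)$, where $\sigma=\sum q_{i,j}(i-jM_x/M_y)^2>0$.
\item If $M_y=0$, the two roots near $1$ satisfy $\log y\sim\pm\big(-2\mathrm i\theta M_x/\sum q_{i,j}j^2\big)^{1/2}$, and one of them has $|y|>1$.
\end{itemize}
Choose $\theta$ so that $x$ is not a root of unity and $\bm A(x)$, $\bm N(x)$ have rank $B$. If $\bm w\bm N$ vanished at this point, $\bm w$ would lie in the row space of $\bm A(x)$. The sequence $(y^{-m})_{m\ge B}$ would then extend to a solution excluded by Proposition~\ref{null}. This proves the claim. By symmetry, apart from finitely many exceptional terms, the other ends of the vertical and horizontal chords of the oval through a term are also terms.

A term has $x,y>1$, so strict convexity gives $K_x>0$ or $K_y>0$ there. From a non-exceptional term we can therefore move leftwards or downwards along a chord to another term. Successive moves alternate between horizontal and vertical. A sequence of alternating chords that is monotone in both coordinates, whether decreasing or increasing, must be finite. Otherwise it would converge to a point of the oval with $K_x=K_y=0$. Hence every term lies on an increasing sequence that starts at an exceptional term. At most two maximal such sequences start at each of these, and the theorem follows.
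\end{proof}

\section{Spectral properties for generic rates}\label{spec}
We now allow complex ratios, under the following assumptions on the step set.

\begin{asmp}\label{AS}
The set $S$ contains the eight nearest neighbour steps. Moreover, either $S\cup\{(0,0)\}=\Delta\cap\Z^2$, or $\Delta$ has a vertex in the closed first quadrant.
\end{asmp}

An example to keep in mind is the triangle $i,j\ge-3$, $i+j\le2$. It describes two queues in which batch transfers can be larger than batch arrivals.

\subsection{Conditions on the interior rates}
The \emph{kernel graph} is the bipartite graph whose vertex classes are two copies of $\C^*$, with $x$ adjacent to $y$ when $K(x,y)=0$, cf.\ \cite{BBM}.

Consider an edge of $\Delta$ with primitive outer normal $(a,b)$, and let $(i,j)$ be its first endpoint in anticlockwise order. Group the monomials of $K$ into rows parallel to this edge:
\begin{equation}\label{edge}
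K(x,y)=x^iy^j\big(e(w)+x^{i'}y^{j'}e_1(w)+\cdots\big),\qquad w=y^a/x^b,\quad ai'+bj'=-1.
\end{equation}
Here $e$ is the \emph{edge polynomial}, and the Laurent polynomial $e_1$ collects the next row.

\begin{condition}\label{G}
\begin{itemize}
\item[i)] The kernel is irreducible, its edge polynomials have simple roots, and the genus of $\cC$ is the number of interior lattice points of $\Delta$.
\item[ii)] Analytic continuation in $x$ produces every permutation of the $U+D$ roots $y$ of $K$. The same holds with the coordinates exchanged.
\item[iii)] The kernel graph has only finitely many cycles of length at most eight.
\item[iv)] We have $M_x\ne0$, and the coefficients of $x^0$ and $x^1$ in $K$ have no common zero $y\in\C^*$.
\item[v)] If $\Delta$ has no vertex in the closed first quadrant, then on each edge with $a,b>0$, distinct roots of $e$ with equal modulus are complex conjugates, and no root of $e$ is a root of $e_1$.
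\end{itemize}
\end{condition}

\begin{prop}\label{generic}
Let $S$ satisfy Assumptions~\ref{AS}. Then Conditions~\ref{G} hold for all interior rates outside the zero set of a non-zero polynomial that depends only on $S$.
\end{prop}

\begin{proof}
Let $\cL$ be the space of complex Laurent polynomials supported on $S\cup\{(0,0)\}$. Each of i)--iii) defines a constructible subset of $\cL$. We show that these subsets are Zariski dense. For i), this is Khovanskii's theorem \cite{Kh}: a generic Laurent polynomial with a two-dimensional Newton polygon has the properties listed in i).

For ii), choose $K_0\in\cL$ such that $f(y)=K_0(1,y)$ contains both $y^{-D}$ and $y^U$. After adding a generic multiple $\lambda y$, the critical points of $f$ in $\C^*$ are non-degenerate. The critical values are then also distinct for generic $\lambda$, because their derivatives in $\lambda$ are the critical points themselves. The monodromy group of $f(y)=v$ is thus transitive and generated by transpositions, so it is the symmetric group. Now take $K=K_0+\Lambda(x-1)$ and put $x=1-v/\Lambda$. As $\Lambda\to\infty$, this converges to $f(y)-v$. A finite generating set of loops in the $v$-plane therefore gives the same permutations for large $\Lambda$, and for all nearby $K$. So the first half of ii) holds on a non-empty open set. The second half is symmetric.

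For iii), consider a cycle $p_0,\dots,p_{2k-1}$ of distinct vertices from alternating classes, where $k\in\{2,3,4\}$. It imposes $2k$ linear conditions on $K$, which we claim are independent. For $k=2,3,4$, respectively, the sets
\[
\{p_1,p_2\},\qquad\{p_1,p_3,p_4\},\qquad\{p_1,p_3,p_4,p_6\}
\]
meet every edge of the cycle except $p_{2k-1}p_0$, and contain at most two vertices from each class. The product of the corresponding factors $x-p$ and $y-p$, divided by $xy$, belongs to $\cL$. It vanishes at all edges but that one. Any edge can play this role, which proves the claim. The vertices vary in a space of dimension $2k$, so the variety of pairs $(K,\text{cycle})$ has dimension $\dim\cL$. Its generic fibre over $\cL$ is therefore finite.

Thus i)--iii) fail only within a proper subvariety of $\cL$, which can be taken invariant under rescaling $x$ and $y$. A generic element of $\cL$ can be rescaled to satisfy $K(1,1)=0$. So this subvariety does not contain the hyperplane $K(1,1)=0$, on which the rates are coordinates.

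Condition iv) is generic as well. Changing $q_{-1,0}$ changes $M_x$, adds a constant to the coefficient of $x^0$, and leaves that of $x^1$ unchanged.

In v), all non-zero lattice points of $\Delta$ are steps. The row next to an edge contains a lattice point of $\Delta$, as one sees from a triangulation into triangles of area $1/2$. Since $(1,1)\in\Delta$, the origin is in neither of the first two rows. The coefficients of $e$ and $e_1$ are therefore independent rates. The simple real roots and the conjugate pairs of $e$ can be moved independently. Hence v) fails only on a semialgebraic set with empty interior, and such a set lies in a hypersurface.
\end{proof}

In the rest of this section, Assumptions~\ref{AS} and Conditions~\ref{G} are in force. As $K$ is irreducible, every vertex of the kernel graph has finitely many neighbours.

\subsection{Propagation of the poles}
We first show that the functions $F_m$ can be recovered from \eqref{curve} at \emph{any} $D$ roots of the kernel. For $\bm u\in\C^B$, write $H_{\bm u}=\sum_{m<B}u_mH_m$.

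\begin{prop}\label{invert}
For all but finitely many $x$, and for any $D$ distinct roots $y_1,\dots,y_D$ of $K(x,\cdot)$, the $B$ linear equations
\begin{equation}\label{system}
\sum_{m<B}u_mQ_{m,j}(x)=0\quad(0\le j<B-D),\qquad H_{\bm u}(x,y_l)=0\quad(1\le l\le D)
\end{equation}
have only the solution $\bm u=0$. The analogous statement holds for the vertical boundary.
\end{prop}

\begin{proof}
Remove the finitely many $x$ at which the $U+D$ roots are not finite, non-zero and distinct. By Condition ii), the tuples $(x,y_1,\dots,y_D)$ form an irreducible curve. It suffices to find one point of it where the determinant of \eqref{system} is non-zero.

Take $x$ as in Proposition~\ref{null}, and take the $D$ roots in the unit disc given by \eqref{count}. If $\bm u$ solves \eqref{system}, then $-H_{\bm u}(x,y)/K(x,y)$ is holomorphic on the closed unit disc and divisible by $y^B$. Write it as $\sum_{m\ge B}u_my^m$. The extended sequence is absolutely summable and solves $\bm u\bm Q(x)=0$, so it is zero.
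\end{proof}

\begin{prop}\label{columns}
If the spectrum is discrete, then $G_0,\dots,G_{B-1}$ extend meromorphically to $\C$, and \eqref{curve} holds on all of $\cC$.
\end{prop}

\begin{proof}
We first find an open set of $y$ in the unit disc over which \eqref{curve} holds at $W+1$ roots $x$. Since $M_x\ne0$, the lowest point of the oval has ordinate $y_*<1$. For $y_*<|y|<1$ there is an $r$ with $K(r,|y|)<0$. By \eqref{count}, the $W$ smallest roots are therefore separated in modulus from the others throughout this annulus. Near a point of the unit circle that is not a root of unity, they satisfy $|x|<1$. By continuation, \eqref{curve} holds at these $W$ roots over the whole annulus. For real $y$ just above $y_*$, they include the smaller positive root but not the larger one. These two roots meet at a smooth point of $\cC$ over $y_*$, so \eqref{curve} continues to the larger root too.

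After removing finitely many $y$, the orderings $(y;x_1,\dots,x_{E+W})$ of the roots form a connected covering, by Condition ii). On it, define $\bm g=(g_0,\dots,g_{B-1})$ as the solution of $B$ linear equations: the $B-W$ vertical analogues of \eqref{rows} that involve only $G_0,\dots,G_{B-1}$, and \eqref{curve} at $x_1,\dots,x_W$, all with $g_n$ in place of $G_n(y)$. By Proposition~\ref{invert}, $\bm g$ is well defined and meromorphic. It is symmetric in the first $W$ roots, and in the remaining ones. On the open set found above, it equals $(G_n(y))_{n<B}$ both before and after exchanging $x_W$ and $x_{W+1}$. Hence it is invariant under all permutations, and continues the $G_n$ as single-valued functions of $y$.

At a removed point $y_0\ne0$, at least $W$ roots stay bounded, by Condition iv). Using these roots, we see that $\bm g$ is meromorphic in a fractional power of $y-y_0$. So $y_0$ is at worst a pole. Finally, \eqref{curve} extends to $\cC$ by irreducibility.
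\end{proof}

When the spectrum is discrete, let $\cX$ be the set of poles of $F_0,\dots,F_{B-1}$, and $\cY$ that of $G_0,\dots,G_{B-1}$. Each has finitely many points in any bounded set.

\begin{prop}\label{degree}
For all but finitely many $x\in\cX$, at most $D-1$ neighbours of $x$ lie outside $\cY$. For all but finitely many $y\in\cY$, at most $W-1$ neighbours of $y$ lie outside $\cX$.
\end{prop}

\begin{proof}
Let $x_0\in\cX$ have $U+D$ distinct neighbours and satisfy Proposition~\ref{invert}. Let $\bm u\ne0$ be the leading Laurent coefficient of $(F_0,\dots,F_{B-1})$ at $x_0$. By \eqref{rows}, it solves the first group of equations in \eqref{system}. Hence $H_{\bm u}(x_0,\cdot)$ vanishes at no more than $D-1$ neighbours. At any other neighbour $y_0$, the first sum in \eqref{curve} has a pole at $(x_0,y_0)\in\cC$. The second sum must have one too, so $y_0\in\cY$. The other assertion is symmetric.
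\end{proof}

\subsection{Ordering the poles}
Let $(i_0,j_0)$ be the highest point of $\Delta$ with $i_0=E$, and $(i_s,j_s)$ the rightmost point with $j_s=U$. List the lattice points $(i_t,j_t)$, $0\le t\le s$, of the boundary between them in anticlockwise order. The $t$-th segment has direction $(-b_t,a_t)$, with $a_t,b_t$ positive and coprime, and $b_t/a_t$ is non-decreasing in $t$. On each edge, assign the roots of the edge polynomial to its segments in order of increasing modulus. Call the root assigned to the $t$-th segment $z_t$.

By the Newton--Puiseux theorem, the $t$-th segment corresponds to a branch of $\cC$ of the form
\[
x=\tau^{a_t},\qquad y=\zeta_t\tau^{b_t}\big(1+O(1/\tau)\big),\qquad\zeta_t^{a_t}=z_t,\qquad\tau\to\infty.
\]
A large $x$ has $a_t$ neighbours on this branch, and its remaining $D+j_0$ neighbours stay bounded. A large $y$ has $b_t$ neighbours on this branch, and its remaining $W+i_s$ neighbours stay bounded.

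Given a real function $h$ on the vertices, we call a neighbour of a vertex \emph{lower} if it has a strictly smaller value of $h$.

\begin{prop}\label{height}
Suppose that $j_0<0$ and $i_s<0$. There is a function $h$, increasing to infinity with the modulus on each vertex class, such that every sufficiently large $x$ has at least $D$ lower neighbours, and every sufficiently large $y$ has at least $W$. Moreover, one of these two bounds can be increased by one.
\end{prop}

\begin{proof}
Call $t$ a \emph{break} if $(i_t,j_t)$ is a vertex of $\Delta$, or if $0<t<s$ and $|z_t|<|z_{t+1}|$. In particular, $0$ and $s$ are breaks.

\emph{Case 1: some break $t$ has $i_t,j_t\ge0$.} Then $0<t<s$. Choose $\kappa>0$ and $\gamma$ so that, near infinity, $\log|y|<\kappa\log|x|+\gamma$ on the first $t$ branches, and the reverse inequality holds on the others. At a vertex, take $\kappa$ strictly between $b_t/a_t$ and $b_{t+1}/a_{t+1}$. Otherwise take $\kappa=b_t/a_t$ and $\log|z_t|<a_t\gamma<\log|z_{t+1}|$. Put $h(x)=\kappa\log|x|+\gamma$ and $h(y)=\log|y|$. The numbers of lower neighbours are then $D+j_t$ and $W+i_t$. This suffices, since $(i_t,j_t)\ne(0,0)$.

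\emph{Case 2: there is no such break.} Then $\Delta$ has no vertex in the closed first quadrant, and Condition v) applies. Let $t$ be the last break with $j_t<0$, and let $t+\mu$ be the next break. Then $\mu\in\{1,2\}$, and the integers $D'=-j_t$ and $W'=-i_{t+\mu}$ are positive. The $\mu$ segments in between have a common direction $(-b,a)$, and join $(\mu b-W',-D')$ to $(-W',\mu a-D')$. Since $(1,1)\in\Delta$,
\begin{equation}\label{slack}
\frac{D'+1}{a}+\frac{W'+1}{b}\le\mu.
\end{equation}
We claim that there are positive integers $p,p'$ such that
\begin{equation}\label{pp}
\mu p\ge D',\qquad\mu p'\ge W',\qquad\mu(p+p')>D'+W',\qquad\frac pa+\frac{p'}b<1.
\end{equation}
For $\mu=1$, take $D'+1$ and $W'+1$. For $\mu=2$, take $\lceil D'/2\rceil$ and $\lceil W'/2\rceil$. If $D'$ and $W'$ are both even, add one to the number that has the larger denominator in \eqref{pp}. In every case \eqref{slack} gives $p/a+p'/b\le1$. Equality would force $a$ to divide $p$ with $0<p<a$, so it cannot occur.

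On each of the $\mu$ branches, \eqref{edge} gives
\[
y^a/x^b=z\big(1+c/\tau+O(\tau^{-2})\big),
\]
where $c\ne0$ because $e_1(z)\ne0$. If $\mu=2$, the branches are complex conjugate, so they have the same $|z|$ and $|c|$. Put $h(x)=|x|^{1/a}$ and $h(y)=|y^a/z|^{1/(ab)}-\gamma$. On these branches,
\[
h(y)-h(x)=\frac{|c|}{ab}\cos(\arg c-\arg\tau)-\gamma+o(1).
\]
By \eqref{pp}, we can choose $\gamma$ so that the main term is negative on a closed arc of length greater than $2\pi p/a$, and positive on a closed arc of length greater than $2\pi p'/b$. For fixed $x$, the $a$ values of $\arg\tau$ on a branch are equally spaced. For fixed $y$, the $b$ values are equally spaced up to $o(1)$. Each branch therefore supplies at least $p$ lower neighbours of a large $x$, and at least $p'$ of a large $y$.

The bounded neighbours of $x$ and those on the first $t$ branches are lower too. So are the bounded neighbours of $y$ and those on the branches after $t+\mu$. The totals are at least $D-D'+\mu p$ and $W-W'+\mu p'$, and \eqref{pp} completes the proof.
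\end{proof}

\subsection{Finiteness of the spectrum}
We use Faltings' theorem in the following form.

\begin{thm}[{\cite[Chapter~VI]{FW}}]\label{faltings}
A geometrically irreducible curve of genus at least two, defined over a field $\Bbbk$ that is finitely generated over $\mathbb Q$, has only finitely many points with coordinates in $\Bbbk$.
\end{thm}

We can now prove the main result.

\begin{thm}\label{main}
Let $S$ satisfy Assumptions~\ref{AS}. Let the interior rates satisfy Conditions~\ref{G}, as they do outside an algebraic hypersurface that depends only on $S$. Then, for every boundary behaviour satisfying Assumptions~\ref{A}:
\begin{itemize}
\item[i)] If the spectrum of $\bm R$ under $\bm\pi_1$ is discrete, then it is finite.
\item[ii)] The equilibrium distribution is not an infinite series of product-forms with $\alpha_k,\beta_k\to0$.
\item[iii)] If the spectrum is discrete and $\Delta$ has a vertex in the closed first quadrant, then $\sum_{n,m}\pi_{n,m}x^ny^m$ is a rational function.
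\end{itemize}
\end{thm}

\begin{proof}
i) By the recursion following \eqref{rows}, it suffices to show that $\cX$ is finite. By Proposition~\ref{degree}, $\cX$ is finite if and only if $\cY$ is.

If $j_0\ge0$, a large $x$ has at least $D$ bounded neighbours. So every large $x\in\cX$ is adjacent to a fixed finite subset of $\cY$, and $\cX$ is finite. The case $i_s\ge0$ is symmetric.

Assume now that $j_0<0$ and $i_s<0$. Since $(1,1)\in\Delta$, we have $E\ge2$. Hence $(0,0)$ and $(1,0)$ are interior points of $\Delta$, and $\cC$ has genus at least two. Take $h$ from Proposition~\ref{height}. The rest of the argument is symmetric in the coordinates, so suppose that every large $y$ has $W+1$ lower neighbours. By Proposition~\ref{degree}, with finitely many exceptions, each $y\in\cY$ has two distinct lower neighbours in $\cX$, and each $x\in\cX$ has a lower neighbour in $\cY$. Thus every $y\in\cY$ outside a finite set $\cY_0\subseteq\cY$ is the midpoint of a walk
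\begin{equation}\label{walk}
y',\ x',\ y,\ x'',\ y''\qquad\text{with}\quad x'\ne x'',\quad y',y''\in\cY,\quad h(y'),h(y'')<h(y),
\end{equation}
in the kernel graph. This walk does not backtrack. Add to $\cY_0$ all points of $\cY$ within graph distance eight of a cycle of length at most eight. By Condition iii), $\cY_0$ remains finite.

For $y\notin\cY_0$, the walk \eqref{walk} is the only non-backtracking walk of length four from $y'$ to $y''$. Indeed, such walks are unique in a tree. The union of two different ones would thus be a connected graph with at most eight edges that contains both $y$ and a cycle.

Let $\Bbbk$ be the field generated over $\mathbb Q$ by the interior rates and the elements of $\cY_0$. We show that $\cY\subset\Bbbk$ by induction on $h(y)$. This is legitimate because only finitely many points of $\cY$ lie below any given value of $h$. Let $y\in\cY\setminus\cY_0$. By induction, $y'$ and $y''$ belong to $\Bbbk$, so all vertices of \eqref{walk} lie in the algebraic closure $\overline\Bbbk$. An automorphism of $\overline\Bbbk$ over $\Bbbk$ fixes $K$, $y'$ and $y''$. It therefore maps \eqref{walk} to a non-backtracking walk with the same ends, and by uniqueness it fixes every vertex. Hence $x',y,x''\in\Bbbk$.

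Each $y\in\cY\setminus\cY_0$ thus gives a point $(x',y)$ of $\cC$ with coordinates in $\Bbbk$. By Theorem~\ref{faltings}, $\cY$ is finite.

ii) Suppose that $\pi$ is such a series, and increase $B$ so that it is valid for $n,m\ge B$. For $m\ge B$,
\[
F_m(x)=\sum_kc_k\beta_k^m\frac{(\alpha_kx)^B}{1-\alpha_kx}
\]
is meromorphic in $\C$. So are $F_0,\dots,F_{B-1}$, by \eqref{rows} and because $\bm A(x)$ has rank $B$. Each value of $\alpha_k$ occurs finitely often, with distinct $\beta$'s. By the Vandermonde determinant, $1/\alpha_k$ is therefore a pole of some $F_m$. The spectrum is discrete and infinite, contradicting i).

iii) By i), we can multiply the vectors $(F_m)_{m<B}$ and $(G_n)_{n<B}$ by non-zero polynomials to make them entire. Let $\Phi(r)$ and $\Psi(r)$ be one plus the maximal norms of these two entire vectors on the disc of radius $r$. By Proposition~\ref{invert}, \eqref{curve} and \eqref{rows}, the first vector at $x$ is an affine function of the values of the second at any $D$ neighbours of $x$. The coefficients are algebraic functions of $x$, so they grow at most polynomially. The same holds with the coordinates exchanged.

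If $j_0\ge0$, we use bounded neighbours and find that $\Phi$ grows polynomially. Then so does $\Psi$, since the neighbours of a large $y$ are bounded by a power of $|y|$. The case $i_s\ge0$ is symmetric. Otherwise the vertex is $(i_t,j_t)$ for some $0<t<s$. Choose $b_t/a_t<\kappa_1<\kappa_2<b_{t+1}/a_{t+1}$. A large $x$ has at least $D$ neighbours with $|y|\le|x|^{\kappa_1}$, and a large $y$ has at least $W$ neighbours with $|x|\le|y|^{1/\kappa_2}$. Hence, for some constant $\nu$ and all large $r$,
\[
\Phi(r)\le r^\nu\Psi(r^{\kappa_1}),\qquad\Psi(r)\le r^\nu\Phi(r^{1/\kappa_2}).
\]
Since $\kappa_1/\kappa_2<1$, iteration shows that $\log\Phi(r)$ and $\log\Psi(r)$ are $O(\log r)$. In all cases both entire vectors are polynomial, and \eqref{funct} gives the assertion.
\end{proof}

\begin{remark}
The forbidden steps enter through the additional lower neighbour in Proposition~\ref{height}. For the walks of \cite{AWZ,KP}, the origin lies on the boundary of the Newton polygon of $K$. It plays the role of $(i_t,j_t)$ in Case 1, and only one predecessor is required.
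\end{remark}

\section{Example: an infinite series with steps in all directions}\label{ex}
Fix $0<\rho<1$ and $0<\eta<\rho/8$. Let $\bm P$ be the stochastic matrix on $\Z_+^2$ that makes each nearest neighbour step $(i,j)$ with probability $\rho^{(i+j+2)/2}/8$, provided the step stays in the quadrant. With the remaining probability it does not move. Let $\bm J(z,z')=1$ if $z'-z=\pm(1,-1)$, and $\bm J(z,z')=0$ otherwise. Put
\[
\bm\Gamma=(\bm I+\eta\bm J)(\bm P-\bm I),
\]
and let $\omega\in(-1,0)$ be the root of $1+\eta(\omega+1/\omega)=0$.

\begin{thm}\label{example}
The matrix $\bm\Gamma$ is the generator of a walk that satisfies Assumptions~\ref{A} and \ref{AS}, with $B=2$. Its steps are all non-zero lattice points of the hexagon $|i|,|j|,|i+j|\le2$. For all $n,m\ge0$, its equilibrium distribution is proportional to
\begin{align}
&\rho^{n+m}\,\frac{(1-\omega^{n+1})(1-\omega^{m+1})}{1+\omega^{n+m+2}}\nonumber\\
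&\qquad=\rho^{n+m}-\sum_{k\ge0}(-1)^k\omega^{2k+1}\Big((\rho\omega^{k+1})^n(\rho\omega^k)^m+(\rho\omega^k)^n(\rho\omega^{k+1})^m\Big).\label{explicit}
\end{align}
This is an infinite series of product-forms with real ratios tending to zero. The spectrum of $\bm R$ under $\bm\pi_1$ is discrete and infinite.
\end{thm}

\begin{proof}
We have $\bm\Gamma=(\bm P-\eta\bm J)+\eta\bm J\bm P-\bm I$. Since $\eta<\rho/8$, the off-diagonal entries are non-negative, and they are positive between nearest neighbours. The row sums vanish because those of $\bm P-\bm I$ do. So $\bm\Gamma$ is an irreducible generator, and it is homogeneous with $B=2$. The term $\eta\bm J\bm P$ supplies the remaining steps of the hexagon.

Write the left side of \eqref{explicit} as $\varpi_{n,m}=\rho^{n+m}g(n,m)$, where
\[
g(n,m)=1-\frac{\omega^{n+1}+\omega^{m+1}}{1+\omega^{n+m+2}}.
\]
This expression vanishes for $n=-1$ and for $m=-1$. By the choice of $\omega$,
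\[
g(n,m)+\eta\,g(n+1,m-1)+\eta\,g(n-1,m+1)=1+2\eta,\qquad n,m\ge0.
\]
Thus $\varpi(\bm I+\eta\bm J)$ has entries $(1+2\eta)\rho^{n+m}$. The matrix $\bm P$ is reversible with respect to $\rho^{n+m}$, so $\varpi\bm\Gamma=0$. As $\varpi$ is positive and summable and the rates are bounded, the walk is positive recurrent, with equilibrium distribution proportional to $\varpi$. Expanding the denominator of $g$ as a geometric series gives \eqref{explicit}. The last assertion follows as in the proof of Theorem~\ref{main}\,ii).
\end{proof}

\begin{remark}
The hexagon has the vertex $(2,0)$, so all three conclusions of Theorem~\ref{main} fail for these rates. The kernel has the factor $1+\eta(x/y+y/x)$ and violates Condition~\ref{G}\,i). Every term of the sum over $k$ has one negative ratio, so positivity cannot be dropped from Theorem~\ref{positive} either. Since $\eta$ may be arbitrarily small, the example is arbitrarily close to a reversible nearest neighbour walk.
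\end{remark}

\section{Conclusions and future work}\label{concl}
With long jumps, steps to the North, North-East and East are compatible with an infinite series of product-forms. If the steps do not lie in a half-plane, however, the ratios of such a series cannot all lie in $(0,1)$. Under Assumptions~\ref{AS}, ratios tending to zero moreover require an algebraic relation among the interior rates, and no choice of the boundary behaviour can replace it.

Three questions remain open. First, for complex ratios we have not treated step sets outside Assumptions~\ref{AS}. Second, when $\Delta$ has no vertex in the closed first quadrant, we have shown that a discrete spectrum is finite, but not that the generating function is rational. Third, our counterexample has a reducible kernel, and we do not know whether irreducibility alone can replace Conditions~\ref{G}.

\begin{thebibliography}{99}

\bibitem{AD}
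\textsc{Adan, I.J.B.F.} and \textsc{Dimitriou, I.} (2023). A finite compensation procedure for a class of two-dimensional random walks. \textit{Indagationes Mathematicae}, {\bf 34}(5) 891--935.

\bibitem{AKL}
\textsc{Adan, I.J.B.F.}, \textsc{Kapodistria, S.} and \textsc{Van Leeuwaarden, J.S.H.} (2013). Erlang arrivals joining the shorter queue. \textit{Queueing Systems}, {\bf 74} 273--302.

\bibitem{ALR}
\textsc{Adan, I.J.B.F.}, \textsc{Van Leeuwaarden, J.S.H.} and \textsc{Raschel, K.} (2011). The compensation approach for walks with small steps in the quarter plane. arXiv:1101.0804.

\bibitem{AWZ}
\textsc{Adan, I.J.B.F.}, \textsc{Wessels, J.} and \textsc{Zijm, W.H.M.} (1993). A compensation approach for two-dimensional Markov processes. \textit{Advances in Applied Probability}, {\bf 25}(4) 783--817.

\bibitem{BBM}
\textsc{Bostan, A.}, \textsc{Bousquet-M\'elou, M.} and \textsc{Melczer, S.} (2018). Counting walks with large steps in an orthant. arXiv:1806.00968.

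\bibitem{CBG}
\textsc{Chen, Y.}, \textsc{Boucherie, R.J.} and \textsc{Goseling, J.} (2013). Necessary conditions for the invariant measure of a random walk to be a sum of geometric terms. arXiv:1304.3316.

\bibitem{CBG2}
\textsc{Chen, Y.}, \textsc{Boucherie, R.J.} and \textsc{Goseling, J.} (2016). Invariant measures and error bounds for random walks in the quarter-plane based on sums of geometric terms. \textit{Queueing Systems}, {\bf 84} 21--48.

\bibitem{Cohen}
\textsc{Cohen, J.W.} (1994). On a class of two-dimensional nearest-neighbour random walks. \textit{Journal of Applied Probability}, {\bf 31A} 207--237.

\bibitem{FW}
\textsc{Faltings, G.} and \textsc{W\"ustholz, G.} (1984). \textit{Rational Points}, Vieweg, Braunschweig.

\bibitem{FIM}
\textsc{Fayolle, G.}, \textsc{Iasnogorodski, R.} and \textsc{Malyshev, V.} (1999). \textit{Random Walks in the Quarter Plane}, Springer-Verlag.

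\bibitem{FR}
\textsc{Fayolle, G.} and \textsc{Raschel, K.} (2014). About a possible analytic approach for walks in the quarter plane with arbitrary big jumps. arXiv:1406.7469.

\bibitem{HRT}
\textsc{Hoang, V.H.}, \textsc{Raschel, K.} and \textsc{Tarrago, P.} (2023). Harmonic functions for singular quadrant walks. \textit{Indagationes Mathematicae}, {\bf 34}(5) 936--972.

\bibitem{KP}
\textsc{Kapodistria, S.} and \textsc{Palmowski, Z.} (2016). Matrix geometric approach for random walks: stability condition and equilibrium distribution. arXiv:1603.04842.

\bibitem{Kh}
\textsc{Khovanskii, A.G.} (1978). Newton polyhedra and the genus of complete intersections. \textit{Functional Analysis and its Applications}, {\bf 12}(1) 38--46.

\bibitem{Selen}
\textsc{Selen, J.}, \textsc{Adan, I.J.B.F.}, \textsc{Kapodistria, S.} and \textsc{Van Leeuwaarden, J.S.H.} (2016). Steady-state analysis of shortest expected delay routing. \textit{Queueing Systems}, {\bf 84} 309--354.

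\end{thebibliography}
\end{document}
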